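# AN EXACT STABILITY THRESHOLD FOR GREEDY TASK VECTOR LEARNING WITH SUCCESSOR FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The task vector of a successor feature (SF) agent can be learned by mixing reward regression, with weight $1-\eta$, and a Bellman update, with weight $\eta$. Existing analysis of this mixture fixes the policy. In control, the task vector selects the policy, whose SFs then steer the task vector. We study this loop with one-hot features and exact SFs, where all policies share one solution and each fixed policy gives a stable update. We prove that the greedy iteration converges on every finite Markov decision process if and only if $\eta\le(1-\gamma)/\gamma$, where $\gamma$ is the discount factor. Above this threshold it can diverge under uniform sampling, whatever the reward, and we determine the worst-case growth rate. For the pure Bellman update the condition is $\gamma\le1/2$. Holding the SFs fixed over windows of length logarithmic in the horizon restores convergence for every $\eta$.

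## 1 INTRODUCTION

An SF agent represents its Q-function as $\Psi_\pi w$, where $\Psi_\pi$ holds the discounted feature sums of a policy and $w$ is the task vector (Dayan, 1993; Barreto et al., 2017). The vector $w$ can be fitted to rewards or to Bellman targets (Ma et al., 2020). Anonymous (2027) interpolates between these choices with a parameter $\eta\in[0,1]$. For a fixed policy, that paper proves that a larger $\eta$ improves the on-policy approximation bound, and that the update converges off-policy below an instance-dependent value of $\eta$.

In control the policy is not fixed: changing $w$ changes the greedy policy, and hence the SFs that multiply the next Bellman error. We ask whether this feedback alone can destabilize learning. To isolate it, we use one-hot features and exact SFs. Reward regression and the Bellman equation then have the same solution under every policy, namely the true reward. Ordinary Q-learning converges in this tabular setting for every $\gamma<1$ (Watkins and Dayan, 1992).

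The task vector update behaves differently. **i)** For a fixed policy it is stable for every $\eta$, and for $\eta\le(1-\gamma)/\gamma$ it converges however the policy changes. **ii)** For every larger $\eta$, there is a Markov decision process (MDP) on which the agent's own greedy choices cause divergence, although all state–action pairs are sampled equally often. **iii)** Refreshing the SFs less often restores convergence for every $\eta$ and $\gamma$.

## 2 PRELIMINARIES

**Notations.** $\|\cdot\|$: the $\ell_1$ norm and its induced matrix norm; $\|\cdot\|_\infty$: the same for $\ell_\infty$; $e_x$: a coordinate vector; $\mathrm i$: the imaginary unit; $\operatorname{conv}$: convex hull; $\operatorname{int}$: interior. Functions on a finite set are identified with vectors.

**Markov Decision Process.** An MDP has a finite set $\mathcal X$ of state–action pairs, transition probabilities $\mathcal P(s'\mid x)$, rewards $r(x,s')$ and a discount factor $\gamma\in(0,1)$. Action sets may depend on the state. Let $R(x)=\mathbb E[r(x,s')\mid x]$. Policies are deterministic, and $P_\pi$ is the transition matrix of $\pi$ on $\mathcal X$. Pairs are sampled from a distribution $\mu$ with smallest entry $\mu_{\min}>0$, and $D=\operatorname{diag}(\mu)$. Step sizes $\alpha_k\in(0,1]$ are deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

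**Successor features.** With features $\phi(x)=e_x$, the SF matrix is
$$\Psi_\pi=(I-\gamma P_\pi)^{-1}=I+N_\pi,\qquad N_\pi=\sum_{k\ge1}\gamma^kP_\pi^k .$$
Its row $x$ is $\psi_\pi(x)^\top$. The matrix $N_\pi$ is nonnegative, with row sums $H=\gamma/(1-\gamma)$.

Let $\mathcal G(w)$ be the set of *greedy* policies, those with $\pi(s)\in\arg\max_a\psi_\pi(s,a)^\top w$ at every state. These are the optimal policies for the reward vector $w$. The set $\mathcal G(w)$ is nonempty and is unchanged by positive scaling of $w$. Each set $\{w:\pi\in\mathcal G(w)\}$ is closed.

**Related Works.** The update studied here is due to Anonymous (2027), who relate it to the residual algorithms of Baird (1995). Ma et al. (2020) train the task vector by a Bellman loss while learning the SFs of the greedy policy. Our setting with $\eta=1$ idealizes that scheme by making the SFs exact.

The classical divergence examples use linear features with off-policy sampling (Baird, 1995) or a nonlinear approximator (Tsitsiklis and Van Roy, 1997; Brandfonbrener and Bruna, 2020). They already diverge for a fixed policy. Fairbank and Alonso (2012) give examples with function approximation in which a greedy policy causes divergence. Our example has one-hot features, and it matches a convergence theorem at every pair $(\gamma,\eta)$.

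Switching among stable linear systems can be unstable, and a long dwell time prevents this (Liberzon, 2003). Lee and He (2020) and Lee and Lim (2026) analyze Q-learning as a switching system, and Lee (2026) studies stabilization by target updates. Instability under arbitrary switching does not imply instability under greedy switching. Our main construction closes this gap for the task vector update. It uses potential-based shaping (Ng et al., 1999). We pass from mean dynamics to samples by the differential inclusion method of Benaïm et al. (2005). An absolute Bellman error, which is our Lyapunov function below the threshold, has also been used for tabular policy evaluation (arXiv:2612.31756).

Table 1: Values of $\eta$ for which the update converges on every MDP and every $\mu$, with one-hot features.

| Policy supplying the SFs | Range of $\eta$ | Result |
|---|---|---|
| Fixed | $[0,1]$ | Theorem 5.1 |
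| Greedy at every step | exactly $\eta\le(1-\gamma)/\gamma$ | Theorems 3.3 and 3.4 |
| Greedy, held over long enough windows | $[0,1]$ | Theorem 5.1 |

## 3 THE INTERPOLATED UPDATE UNDER GREEDY CONTROL

This section defines the iteration, shows that each fixed policy is stable, and states the threshold.

### 3.1 The Update and Its Mean Dynamics

---
**Algorithm 1** Interpolated update with a changing policy

For $k=0,1,2,\dots$:

1. Choose $\pi_k$ from the past and set $\psi=\psi_{\pi_k}$. The *greedy iteration* takes $\pi_k\in\mathcal G(w_k)$.
2. Draw a fresh $x_k\sim\mu$ and $s'_k\sim\mathcal P(\cdot\mid x_k)$. Set $r_k=r(x_k,s'_k)$ and $x'_k=(s'_k,\pi_k(s'_k))$.
3. Update
$$w_{k+1}=w_k+\alpha_k\Big[(1-\eta)\,e_{x_k}\big(r_k-w_k(x_k)\big)+\eta\,\psi(x_k)\big(r_k+\gamma\psi(x'_k)^\top w_k-\psi(x_k)^\top w_k\big)\Big].$$
---

The norm of the bracket is at most a constant times $1+\|w_k\|$. Its conditional mean is
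$$M_{\pi_k}(R-w_k),\qquad M_\pi=(I+\eta N_\pi)^\top D .$$
We therefore study absolutely continuous solutions of
$$\dot y\in\operatorname{conv}\{-M_\pi y:\ \pi\in G(y)\},\tag{1}$$
where $G(y)$ is a single fixed policy, the set of all policies, or $\mathcal G(y)$.

### 3.2 Every Fixed Policy Is Stable

**Proposition 3.1.** *For every MDP, $\mu$, $\pi$, $\eta\in[0,1]$ and $t>0$,*
$$\|e^{-tM_\pi}\|\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\,\frac{e^{-\mu_{\min}t/2}}{\mu_{\min}t}.$$

The proof is in Appendix A.1.

**Remark 3.2.** *Theorem 4.5 of Anonymous (2027) requires $y^\top M_\pi y>0$ for all $y\ne0$. This can fail for every $\eta>0$, even with one-hot features. For the chain $1\to2\to2$, the form is $\mu_1y_1(y_1+\eta Hy_2)+\mu_2(1+\eta H)y_2^2$, which is indefinite when $\mu_2$ is small.*

### 3.3 The Threshold

**Theorem 3.3** (Convergence). *Suppose $\eta\gamma\le1-\gamma$. For every MDP, $\mu$ and $w_0$, and every rule for choosing $\pi_k$, Algorithm 1 satisfies $w_k\to R$ almost surely.*

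The proof is in Appendix A.3. Since $\mathcal G(w)\subseteq\mathcal G(R)$ for $w$ near $R$, the greedy policies are eventually optimal. The next theorem shows that the condition cannot be weakened, even for the greedy rule.

**Theorem 3.4** (Divergence). *Suppose $\eta\gamma>1-\gamma$. There are finite state and action sets and a transition kernel with the following property under uniform $\mu$. For every reward function, including zero, there are a nonempty open set $W$ and a constant $C$ such that the greedy iteration satisfies*
$$\Pr\big(\|w_k\|\to\infty\big)\ \ge\ 1-C\sum_k\alpha_k^2$$
*for every $w_0\in W$, every tie-breaking rule and every step-size sequence.*

Scaling down the step sizes thus brings the probability of divergence arbitrarily close to one. The Q-estimates also diverge, since $\|w\|_\infty\le2\|\Psi_\pi w\|_\infty$.

**Corollary 3.5** (Worst-case growth rate). *Suppose $\eta\gamma>1-\gamma$. Over all MDPs with uniform $\mu$ and all nonzero solutions of (1) with $G=\mathcal G$,*
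$$\sup\ \limsup_{t\to\infty}\frac{|\mathcal X|}{t}\log\|y(t)\|=\frac{\eta\gamma}{1-\gamma}-1 .$$

Appendix A.4 derives both results from the construction of Section 4.

**Remark 3.6** (Q-learning in reward coordinates). *Let $Q_w=\max_\pi\Psi_\pi w$. The map $w\mapsto Q_w$ is a bi-Lipschitz bijection of $\mathbb R^{\mathcal X}$, whose inverse is given by the Bellman optimality equation. Where its Jacobian exists, it is the SF matrix of a greedy policy (cf. Neu and Szepesvári, 2007). At $\eta=1$ the greedy iteration is therefore semi-gradient Q-learning with a lossless parameterization of the Q-table. It converges on all MDPs exactly when $\gamma\le1/2$.*

## 4 AN MDP ON WHICH GREEDY CONTROL DIVERGES

Let $\mu$ be uniform, $\eta>0$ and $G=\mathcal G$. The substitution $v(t)=e^{t/\eta}y(|\mathcal X|t/\eta)$ turns (1) into
$$\dot v\in\operatorname{conv}\{-N_\pi^\top v:\ \pi\in\mathcal G(v)\}.\tag{2}$$
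We need $v$ to grow at a rate close to $H$.

In (2), an error at one pair creates errors of the opposite sign along its future trajectory. Growth is fastest when that whole trajectory consists of pairs that already have the opposite sign. No single policy can arrange this for all pairs. We instead send all trajectories through a small set of pairs, and move that set before it accumulates much error. A three-state cycle serves as a clock that makes the greedy policy do the moving.

### 4.1 Construction

Let $\gamma>1/2$. Fix $p\in(0,1)$ small enough that
$$\rho=\gamma(1-p)>\tfrac12,\qquad\text{and put}\quad\kappa=\frac{\rho}{1-\rho}>1 .$$
Note that $\kappa\to H$ as $p\to0$. Let $n$ be a large integer.

**Clock states.** These are the three complex cube roots of unity. State $c$ has a single action, which leads to $qc$, where $q=e^{-2\pi\mathrm i/3}$.

**Main states.** These are the triples $s=(\sigma,j,\ell)\in\{\pm1\}\times\mathbb Z_n\times\{1,\dots,n^5\}$. Each has actions $a\in\{0,\dots,n^2-1\}$, with angles $\theta_a=2\pi a/n^2$. A main pair $x=(s,a)$ has *sector* $h(x)=\lfloor a/n\rfloor\in\mathbb Z_n$ and *sign*
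$$\tau(x)=\begin{cases}\ \ \sigma&\text{if }h(x)-j\in\{-1,0,1\}\pmod n,\\-\sigma&\text{otherwise.}\end{cases}$$
A *class* is the set of main pairs with a given sign and sector. We also put
$$\sigma(x)=\sigma,\qquad\beta(x)=3-\sigma(x)+\rho\,\tau(x)\in[1,5],\qquad b(x)=\beta(x)e^{\mathrm i\theta_a}.$$

**Transitions.** With probability $1-p$, the main pair $x$ leads to $(\tau(x),h(x),\ell')$, where $\ell'$ is uniform. It leads to clock state $c$ with probability
$$\frac p3\Big(1+\frac15\operatorname{Re}\big(b(x)\bar c\big)\Big).$$

The index $\ell$ spreads the error over many copies, so that the clock decides which actions are greedy. The weight $\beta$ lets the main states feed the clock. It has the form of a shaping term, so it gives the agent almost no incentive to control the sign.

### 4.2 An Expanding Cone

Extend $\sigma,\tau,\beta,b$ by zero to the clock. Let $\chi(c)=c$ on the clock and $\chi=0$ elsewhere. For $v\in\mathbb R^{\mathcal X}$, define
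$$m=v^\top\tau,\qquad\zeta=v^\top b,\qquad\xi=\frac{10(1-\gamma q)}{\gamma p}\,v^\top\chi=|\xi|e^{\mathrm i\theta}.$$
Here $m$ is the quantity that will grow, and $\theta$ is the phase of the clock. Let $z_{\tau,h}$ be the sum of $v$ over a class, $S_1$ its sum over the main pairs, and $S_2$ its sum over all pairs. Set
$$\lambda=\lambda_1+\mathrm i\lambda_2=\frac{-\gamma q}{1-\gamma q}=\frac{\gamma^2+\gamma/2+\mathrm i\sqrt3\gamma/2}{1+\gamma+\gamma^2},\qquad\omega=\lambda_2|\xi|-\operatorname{Im}(\zeta e^{-\mathrm i\theta}).$$
Both $\lambda_1$ and $\lambda_2$ lie in $(0,\frac12)$. Finally, let
$$\Delta=\rho-\tfrac12,\qquad c_1=\frac{\Delta}{2\kappa},\qquad c_2=\frac{\lambda_2\Delta}{2\kappa+1/c_1}.$$

The cone $K$ consists of all $v$ with $m>0$ and
$$|\zeta|\le m/2,\qquad c_1m\le|\xi|\le3m,\qquad\omega\ge c_2m,\tag{K1}$$
$$|S_1|,\ |S_2|,\ |z_{\tau,h}|\le m/\sqrt n,\qquad|v(x)|\le m/n^4,\tag{K2}$$
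for all classes and all main pairs $x$. The slice $K\cap\{m=1\}$ is compact, because $\xi$ and $S_2-S_1$ determine the clock coordinates.

We also use a larger open cone $\Omega\supset K$. It is defined by $|\zeta|<m$, by $c_1m/2<|\xi|<4m$, and by the strict form of (K2) with its right-hand sides doubled. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\gamma,p$ fixed, and are uniform over $\Omega$.

**Lemma 4.1** (Greedy actions follow the clock). *If $v\in\Omega$ and $\pi\in\mathcal G(v)$, then at every main state $s$ the angle $\theta_{\pi(s)}$ is within $O(n^{-2})$ of $\theta$ on the circle.*

**Proposition 4.2.** *Let $1<\kappa'<\kappa$. For all large $n$, the cone $K$ has nonempty interior, and every solution of (2) with $v(0)\in K$ satisfies*
$$v(1)\in\operatorname{int}K,\qquad m(t)\ge e^{\kappa't}m(0)\quad\text{for all }t\ge0 .$$

Both proofs are in Appendix B.

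## 5 RESTORING CONVERGENCE BY HOLDING THE SUCCESSOR FEATURES

The construction relies on SFs that follow the task vector promptly. This suggests refreshing them less often. Split the iterations into consecutive *$T$-windows*, each ending as soon as its step sizes sum to at least $T$.

**Theorem 5.1.** *Suppose that $\pi_k$ is constant on each $T$-window, where*
$$T\ge\frac1{\mu_{\min}}\Big(1+4\log\frac{1+\gamma}{1-\gamma}\Big).$$
*Then $w_k\to R$ almost surely, for every MDP, $w_0$ and $\eta\in[0,1]$.*

The proof is in Appendix C. The theorem covers a fixed policy, and also a greedy policy chosen at the start of each window. Since $1/\mu_{\min}$ is the relaxation time of plain reward regression, the required window is only logarithmically longer than that time.

## 6 CONCLUSION

Feedback between the task vector and its greedy SFs is a source of instability that fixed-policy analysis does not detect. With one-hot features, it is harmless on all MDPs exactly when $\eta\le(1-\gamma)/\gamma$. For the value $\eta=0.99$ used by Anonymous (2027), this requires $\gamma\le100/199$.

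These results concern exact SFs. They do not cover the deep algorithm of that paper, which follows Chua et al. (2024) in training the SFs only along $w$. The divergent MDP is large, and we report no experiments. The size of the smallest divergent MDP remains open, as does the need for the logarithm in Theorem 5.1.

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 3.1

Write $P=P_\pi$ and $L=M_\pi^\top=D\,(I-(1-\eta)\gamma P)(I-\gamma P)^{-1}$. For complex $\nu$ with $\operatorname{Re}\nu\le\mu_{\min}/2$,
$$L-\nu I=(D-\nu I)(I-\gamma F_\nu P)(I-\gamma P)^{-1},\qquad F_\nu=\operatorname{diag}\Big(\frac{(1-\eta)\mu(x)-\nu}{\mu(x)-\nu}\Big).$$
We have $|(1-\eta)\mu(x)-\operatorname{Re}\nu|\le\mu(x)-\operatorname{Re}\nu$, so $\|F_\nu\|_\infty\le1$. Hence $L-\nu I$ is invertible, and
$$\|(L-\nu I)^{-1}\|_\infty\le\frac{1+\gamma}{1-\gamma}\cdot\frac1{|\mu_{\min}-\nu|}.$$
In particular, all eigenvalues of $L$ have real part above $\mu_{\min}/2$. Thus $\int_0^\infty e^{\nu t}\,te^{-tL}\,dt=(L-\nu I)^{-2}$ on the line $\operatorname{Re}\nu=\mu_{\min}/2$. Fourier inversion on this line gives
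$$t\|e^{-tL}\|_\infty\le\frac{e^{-\mu_{\min}t/2}}{2\pi}\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\int_{\mathbb R}\frac{du}{\mu_{\min}^2/4+u^2}.$$
The integral equals $2\pi/\mu_{\min}$, and $\|e^{-tM_\pi}\|=\|e^{-tL}\|_\infty$. ∎

### A.2 From Mean Dynamics to Samples

**Lemma A.1.** *Let $G$ be one of the three choices in (1), let $K_0$ be compact, and let $U$ be open. Suppose every solution with $y(0)\in K_0$ has $y(T)\in U$. Then there are constants $\delta\in(0,1)$ and $C_0$, and for each $B$ a constant $C_B$, such that the following holds. On a $T$-window $\{0,\dots,J-1\}$, let*
$$y_{k+1}=y_k+\alpha_k(-M_{\pi_k}y_k+d_k+\epsilon_k),\qquad y_0\in K_0,\quad\pi_k\in G(y_k),$$
*where $\|d_k\|\le\delta$ and the $\epsilon_k$ are martingale differences with $\|\epsilon_k\|\le B(1+\|y_k\|)$. With probability at least $1-C_B\sum_{k<J}\alpha_k^2$, we have $\max_{k\le J}\|y_k\|\le C_0$, and $U$ contains the closed $\delta$-ball about $y_J$.*

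*Proof.* First suppose that every $\alpha_k$, and the norm of every partial sum of $\sum_k\alpha_k\epsilon_k$, is at most $\delta$. Gronwall's inequality bounds all $\|y_k\|$ by a constant $C_0$ independent of $B$ and $\delta$.

Suppose the claim about $y_J$ failed for a sequence of such paths with $\delta\to0$. Let $y^\delta(t)$ be the piecewise constant interpolation with time steps $\alpha_k$. Let $u_\pi^\delta(t)\in\{0,1\}$ indicate that $\pi$ is in use. Uniformly on $[0,T]$,
$$y^\delta(t)=y^\delta(0)-\int_0^t\sum_\pi u^\delta_\pi(s)M_\pi y^\delta(s)\,ds+O(\delta).$$
Along a subsequence, $y^\delta\to y$ uniformly by Arzelà–Ascoli, and $u^\delta_\pi\to u_\pi$ weak-$*$ in $L^\infty$. The limit satisfies $\dot y=-\sum_\pi u_\pi M_\pi y$, with nonnegative weights summing to one. If $\pi\notin G(y(t))$, closedness shows that $u^\delta_\pi$ vanishes on a fixed neighborhood of $t$ for small $\delta$. So $y$ solves (1) and starts in $K_0$. Then $y_J\to y(T)\in U$, a contradiction. This fixes $\delta$.

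For a general path, Gronwall's inequality bounds $\|y_k\|$, and hence $\|\epsilon_k\|$, by a deterministic constant depending on $B$. By Doob's inequality, some partial sum exceeds $\delta$ with probability at most $C_B\sum_{k<J}\alpha_k^2$. Taking $C_B\ge\delta^{-2}$ makes the statement vacuous if some $\alpha_k>\delta$. ∎

**Lemma A.2.** *Suppose that at the start of each $T$-window a set $G$ is chosen, either a singleton or the set of all policies, and that $\pi_k\in G$ throughout the window. Suppose that for each possible $G$, all solutions of (1) with $\|y(0)\|\le1$ have $\|y(T)\|<1$. Then $w_k\to R$ almost surely.*

*Proof.* Fix $\varepsilon>0$. On a window starting at $k_0$, put $\Lambda=\max(\varepsilon,\|w_{k_0}-R\|)$ and $y_k=(w_k-R)/\Lambda$. Apply Lemma A.1 conditionally on the past, with $d_k=0$ and with the closed and open unit balls as $K_0$ and $U$. There are finitely many sets $G$, so the constants can be taken to be the same for all windows. Only $B$ and $C_B$ depend on $\varepsilon$.

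The failure probabilities are summable. Almost surely, therefore, every late window ends with $\|w-R\|\le(1-\delta)\Lambda$ and has $\|w_k-R\|\le C_0\Lambda$ throughout. Hence $\Lambda=\varepsilon$ eventually, and $\limsup_k\|w_k-R\|\le C_0\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

### A.3 Proof of Theorem 3.3

Let $y$ solve (1) with all policies allowed. For almost every $t$, we have $\dot y=-(I+\eta\bar N)^\top Dy$ for some convex combination $\bar N$ of the matrices $N_\pi$. Put $g_x=\operatorname{sgn}y(x)\in\{0,\pm1\}$. Almost everywhere,
$$\frac d{dt}\|y\|=g^\top\dot y=-\sum_x\mu(x)|y(x)|\Big[1-\eta H+\eta\sum_{x'}\bar N_{xx'}(1+g_xg_{x'})\Big].\tag{3}$$
If $\eta H<1$, this is negative whenever $y\neq0$.

Now let $\eta H=1$, and suppose that (3) vanishes with $y\ne0$. Then $g_{x'}=-g_x$ whenever $g_x\ne0$ and $\bar N_{xx'}>0$. Choose $x$ with $g_x\ne0$, a policy of positive weight in $\bar N$, and a path $x\to x'\to x''$ of positive probability under that policy. The entries $\bar N_{xx'}$, $\bar N_{xx''}$ and $\bar N_{x'x''}$ are all positive. The first two give $g_{x'}=g_{x''}=-g_x$. The third gives $g_{x''}=-g_{x'}$, a contradiction.

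Thus $\|y\|$ is nonincreasing, and it strictly decreases while it is nonzero. Lemma A.2 with $T=1$ completes the proof. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

Since $\eta H>1$, we can choose $p$ and $\kappa'$ with $1/\eta<\kappa'<\kappa$. Take $n$ from Proposition 4.2, and fix $g$ with $1<g<e^{\kappa'-1/\eta}$. Undoing the substitution that gave (2) shows that Lemma A.1 applies with
$$G=\mathcal G,\qquad T=|\mathcal X|/\eta,\qquad K_0=K\cap\{m=1\},\qquad U=\operatorname{int}K\cap\{m>g\}.$$
Let $m_0=\max(1,\max_\pi\|M_\pi R\|/\delta)$ and $W=\operatorname{int}K\cap\{m>m_0\}$.

Suppose a window starts at $w_{k_0}\in W$, and put $y_k=w_k/m(w_{k_0})$. Then $\pi_k\in\mathcal G(y_k)$. The bias $d_k=M_{\pi_k}R/m(w_{k_0})$ has norm at most $\delta$, and one constant $B$ serves all windows. Outside the failure event of Lemma A.1, the window ends in $W$ with $m$ multiplied by at least $g$.

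By a union bound over the first failure, all windows succeed with probability at least $1-C_B\sum_k\alpha_k^2$. On this event, $\|w_k\|\to\infty$ along the window ends. From any index to the end of its window, $1+\|w_k\|$ grows by at most a fixed factor. So the whole sequence diverges, which proves Theorem 3.4.

For Corollary 3.5, identity (3) with uniform $\mu$ gives $\frac d{dt}\|y\|\le(\eta H-1)\|y\|/|\mathcal X|$. This is the upper bound. Since $\|v\|\ge m$, Proposition 4.2 gives the lower bound $\eta\kappa'-1$, and $\kappa'$ can be arbitrarily close to $H$. Solutions exist from every starting point, as limits of the noiseless paths in the proof of Lemma A.1. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Lemma 4.1

Let $V$ be the optimal state value for the reward vector $v$. On the clock, $V(c)=v(c)+\gamma V(qc)$. Multiplying by $c$ and summing gives
$$\sum_cc\,V(c)=\frac{v^\top\chi}{1-\gamma\bar q}=\frac{\gamma p}{10(1+\gamma+\gamma^2)}\,\xi .$$
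For a main pair $x=(s,a)$, the transitions into the clock therefore contribute
$$A+c_0|\xi|\,\beta(x)\cos(\theta_a-\theta)$$
to its Q-value, where $A=\frac{\gamma p}3\sum_cV(c)$ and $c_0=\frac{\gamma^2p^2}{150(1+\gamma+\gamma^2)}$.

On main states, define the potential
$$\varphi(\sigma,j,\ell)=\frac{A+3c_0|\xi|}{1-\rho}-c_0|\xi|\sigma .$$
Every main successor $s'$ of $x$ satisfies $\varphi(s)-\rho\varphi(s')=A+c_0|\xi|\beta(x)$. The optimality equation for $\tilde V=V-\varphi$ is thus
$$\tilde V(s)=\max_a\Big[v(x)-c_0|\xi|\beta(x)\big(1-\cos(\theta_a-\theta)\big)+\rho\,\mathbb E_{\ell'}\tilde V(\tau(x),h(x),\ell')\Big],$$
with the same maximizing actions as the equation for $V$.

On $\Omega$, the first term is $O(m/n^4)$. The second is nonpositive, and it is $O(m/n^4)$ for the action whose angle is nearest to $\theta$. Hence $\|\tilde V\|_\infty\le O(m/n^4)+\rho\|\tilde V\|_\infty$, and so $\|\tilde V\|_\infty=O(m/n^4)$. The second term must then be $O(m/n^4)$ at every maximizing action. Since $\beta\ge1$ and $|\xi|>c_1m/2$, every such action has $1-\cos(\theta_a-\theta)=O(n^{-4})$. ∎

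### B.2 Drift Estimates

Let $I_h=[2\pi h/n,\,2\pi(h+1)/n)$ be the arc of sector $h$. Let $E_h$ be the set of angles whose distance to an endpoint of $I_h$ is at most the bound in Lemma 4.1. It consists of two arcs of length $O(n^{-2})$.

**Lemma B.1.** *Let $n$ be large. At almost every time at which a solution of (2) lies in $\Omega$:*

*(a) $\dot S_1=-\kappa S_1$, $\ \dot S_2=-HS_2$, and $\ \dot\xi=\lambda\xi+\dot\zeta-\zeta$;*

*(b) $\dot m=\kappa m+O(m/\sqrt n)$;*

*(c) $\dot\zeta=\rho\,m\,e^{\mathrm i\theta}+O(m/\sqrt n)$;*

*(d) $\dot v(x)=O(m/n^{9/2})$ for every main pair $x$;*

*(e) $|\dot z_{\tau,h}|\le O(m)\,\mathbf 1\{\theta\in I_h\}+O(\sqrt n\,m)\,\mathbf 1\{\theta\in E_h\}$.*

*Proof.* Each claim is preserved under convex combinations of velocities. So assume $\dot v=-N^\top v$, where $N=N_\pi$ and $P=P_\pi$ for a greedy $\pi$. Then $\frac d{dt}v^\top f=-v^\top Nf$ for every fixed $f$.

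If $f$ vanishes on the clock, then so does $Nf$. Moreover, $Nf$ is constant on each class, because pairs in a class have the same transitions to main states. There are $2n$ classes, so such an $f$ satisfies
$$|v^\top Nf|\le\|Nf\|_\infty\sum_{\tau,h}|z_{\tau,h}|\le4\sqrt n\,m\,\|Nf\|_\infty .\tag{4}$$

(a) Let $\mathbf 1_{\rm main}$ indicate the main pairs. The first two claims follow from $N\mathbf 1_{\rm main}=\kappa\mathbf 1_{\rm main}$ and $N\mathbf 1=H\mathbf 1$. Since $\sum_cc=\sum_cc^2=0$, we have $P\chi=q\chi+pb/10$. The identity $N=\gamma(I+N)P$ now gives
$$(1-\gamma q)N\chi=\gamma q\chi+\frac{\gamma p}{10}(b+Nb).$$
Multiplying on the left by $-10v^\top/(\gamma p)$ gives the third claim.

(b) By Lemma 4.1, all actions of $\pi$ at main states lie in two adjacent sectors $h_0$ and $h_0+1$. Start from a main pair whose sector is outside $\{h_0-1,\dots,h_0+2\}$. The sign flips at the first step, and then stays fixed until the trajectory enters the clock. So $N\tau=-\kappa\tau$ at this pair. On the remaining eight classes, $|N\tau+\kappa\tau|\le2\kappa$ and $|z_{\tau,h}|\le2m/\sqrt n$.

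(c) We have $\gamma P\sigma=\rho\tau$, so $\beta=3\cdot\mathbf 1_{\rm main}-(I-\gamma P)\sigma$. It follows that $N\beta=3\kappa\mathbf 1_{\rm main}-\rho\tau$, and
$$\dot\zeta=e^{\mathrm i\theta}(\rho m-3\kappa S_1)-v^\top N(b-e^{\mathrm i\theta}\beta).$$
The vector $Nf$ depends only on the values of $f$ at pairs chosen by $\pi$. At those pairs, $b-e^{\mathrm i\theta}\beta=O(n^{-2})$ by Lemma 4.1. Now use (4) and $|S_1|\le2m/\sqrt n$.

(d) The copy index is redrawn uniformly at every step, so $\|Ne_x\|_\infty\le\kappa/n^5$. Now use (4).

(e) By (4), we always have $\dot z_{\tau,h}=O(\sqrt n\,m)$. If $\theta\notin I_h\cup E_h$, no action of $\pi$ lies in sector $h$, and $\dot z_{\tau,h}=0$. If $\theta\in I_h\setminus E_h$, all its actions at main states lie in sector $h$. Only the two classes of that sector then change, so $\dot z_{\tau,h}=\frac12(\dot S_1+\tau\dot m)=O(m)$. ∎

### B.3 Proof of Proposition 4.2

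**The interior is nonempty.** There are $2n^8$ main pairs. Put $v=\tau/(2n^8)$ on them. Then $m=1$, $z_{\tau,h}=\tau/(2n)$ and $S_1=0$. The cyclic shift $(j,a)\mapsto(j+1,a+n)$ preserves $\tau$ and multiplies $b$ by $e^{2\pi\mathrm i/n}$, so $\zeta=0$. Choose clock coordinates that sum to zero and give $\xi=1$. Then $S_2=0$ and $\omega=\lambda_2>c_2$. All inequalities defining $K$ hold strictly at this point.

Now let $v(0)\in K$, and let $t^*\in(0,\infty]$ be the first exit time from $\Omega$. We work on $[0,t^*)$, where statements about derivatives hold almost everywhere. For large $n$, Lemma B.1(b) gives
$$\dot m\ge\kappa'm\ge m.\tag{5}$$

**Step 1: (K1) holds strictly for $t>0$.** We use an elementary fact. If an absolutely continuous function is nonnegative at time $0$ and has positive derivative near each of its zeros, then it is positive at all later times.

First, $\kappa>2\rho$, because $\rho>\frac12$. Parts (b) and (c) of Lemma B.1 give
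$$\frac d{dt}\big(m/2-|\zeta|\big)\ge(\kappa/2-\rho-o(1))\,m>0 .$$
Thus $|\zeta|<m/2$.

Next, take real and imaginary parts of $\dot\xi e^{-\mathrm i\theta}$. Parts (a) and (c) give
$$\frac d{dt}|\xi|=\lambda_1|\xi|+\rho m-\operatorname{Re}(\zeta e^{-\mathrm i\theta})+o(m),\qquad|\xi|\dot\theta=\omega+o(m).\tag{6}$$
In particular,
$$\Delta m-o(m)\le\frac d{dt}|\xi|\le\tfrac12|\xi|+\tfrac32m+o(m).$$
The derivative of $|\xi|-c_1m$ is therefore at least $(\Delta/2-o(1))m>0$. The derivative of $3m-|\xi|$ is positive near its zeros, because $\kappa>1$. Thus $c_1m<|\xi|<3m$.

Finally, by (c), (6) and $|\zeta|/|\xi|\le1/(2c_1)$,
$$\dot\omega=\lambda_2\frac d{dt}|\xi|-\operatorname{Im}(\dot\zeta e^{-\mathrm i\theta})+\dot\theta\operatorname{Re}(\zeta e^{-\mathrm i\theta})\ \ge\ \lambda_2\Delta m-\frac{|\omega|}{2c_1}-o(m).$$
The definition of $c_2$ gives $c_2(\kappa+\frac1{2c_1})=\lambda_2\Delta/2$. So $\omega-c_2m$ has positive derivative near its zeros, and $\omega>c_2m$.

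**Step 2: the phase does not linger.** By (K1), $c_2m\le\omega\le2m$. Equation (6) then gives
$$c_2/4\le\dot\theta\le3/c_1$$
for a continuous lift of $\theta$. By (5), $m(s)\le e^{-(t-s)}m(t)$ for $s\le t$. Substitute $u=\theta(t)-\theta(s)$, noting that $t-s\ge c_1u/3$, and sum over successive revolutions. For any arc $I$ of length $|I|$, this gives
$$\int_0^tm(s)\,\mathbf 1\{\theta(s)\in I\}\,ds\le\frac{4\,|I|\,m(t)}{c_2\,(1-e^{-2\pi c_1/3})}.\tag{7}$$

**Step 3: (K2) is restored.** Integrate Lemma B.1(e) using (7), and integrate Lemma B.1(d) using (5). Uniformly in $t<t^*$,
$$|z_{\tau,h}(t)-z_{\tau,h}(0)|=O\big(m(t)/n\big),\qquad|v(t)(x)-v(0)(x)|=O\big(m(t)/n^{9/2}\big).$$
Also, $|S_1|$ and $|S_2|$ are nonincreasing, and $m(0)\le e^{-t}m(t)$. So at time $t$, each left-hand side in (K2) is at most $e^{-t}+o(1)$ times its right-hand side. Take $n$ large enough that this $o(1)$ is at most $\frac12$.

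If $t^*$ were finite, then $v(t^*)$ would satisfy $m>0$, (K1), and (K2) with a factor $\frac32$. It would therefore lie in the open set $\Omega$, which is impossible. So $t^*=\infty$, and (5) gives the growth bound. At $t=1$ we have $e^{-1}+\frac12<1$, so all inequalities in (K1) and (K2) are strict. Hence $v(1)\in\operatorname{int}K$. ∎

## C PROOF OF THEOREM 5.1

For the stated $T$, Proposition 3.1 gives $\|e^{-TM_\pi}\|\le e^{-1/2}<1$ for every policy $\pi$. Apply Lemma A.2, taking $G$ on each window to consist of the policy held there. ∎
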